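\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\HS}{\rho_{\mathrm{HS}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\arabic*)}}

\begin{document}

\title{An entropic Hale--Silkowski Criterion for randomly perturbed linear delay-difference equations}
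\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines at which frequency and after how much time a linear delay-difference equation loses its stability when its delays are perturbed at random. The matrix-valued measure defining the equation is lumped into $N$ pointwise delays, drawn independently in $N$ small cells. We assume that the unperturbed equation is exponentially stable, that the measure has no atom at zero, and that its Hale--Silkowski radius is larger than one while that of its singular part is less than one. Our main result is that the lowest unstable frequency is almost surely $e^{NH+o(N)}$, where $H>0$ is the least entropy of a distribution of phases violating the Hale--Silkowski condition. For a scalar integrable kernel of total variation $V>1$, the best exponent over the choice of cells is an explicit function of $V$, which quantifies Melvin Criterion. We also prove that solutions with smooth initial conditions decay exponentially up to an explicit time proportional to $N$, after which they generically grow, and we obtain sharp stability thresholds for filtered and digital implementations.
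\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear delay-difference equations govern the high-frequency behavior of neutral systems \cite[Chapter~9]{HaleLunel}, represent one-dimensional hyperbolic systems \cite{Auriol}, and describe the internal dynamics of predictor-based controllers \cite{MMRD}. Allowing for both pointwise and distributed delays, they take the form
\begin{equation}\label{sys}
x(t)=\int_{-1}^0 \diff\mu(\theta)\,x(t+\theta),
\end{equation}
where $x(t)\in\R^n$ and $\mu$ is a finite matrix-valued Borel measure.

The stability of \eqref{sys} can be destroyed by arbitrarily small errors in the delays. For finitely many pointwise delays, the equations for which this does not happen, called \emph{strongly stable}, are characterized by the criteria of Melvin \cite{Melvin} and of Hale and Silkowski \cite{HaleLunel,Silkowski}. Gon\c{c}alves Netto, Chitour, and Mazanti \cite{NCM} extended strong stability to \eqref{sys} by replacing $x(t+\theta)$ with $x(t+\varphi(\theta))$, where $\varphi$ is close to the identity. They proved that a scalar equation is strongly stable exactly when the total variation of $\mu$ is less than $1$. In \cite{CNM}, the same authors defined a Hale--Silkowski radius $\HS(\mu)$ in any dimension and showed, under a spectrum-determined growth condition, that $\HS(\mu)<1$ characterizes strong stability with a uniform rate.

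These criteria decide whether an instability exists. They do not say at which frequency it occurs, nor when it becomes visible in a solution, and these are the quantities that matter for a device with finite bandwidth which runs for a finite time. The numerical experiment of \cite[Section~4.3]{NCM} suggests a precise form of the question. There, $[-1,0]$ is cut into $N=25$ cells, $\varphi$ takes a random constant value on each cell, and a rapidly oscillating initial condition is selected in order to reveal the instability. As $N\to\infty$, such systems converge to a stable equation although they are unstable. We ask where their instability goes.

In this paper, we answer this question on the exponential scale, in any dimension. Assume that $\mu(\{0\})=0$, that \eqref{sys} is exponentially stable, and that $\HS(\mu_s)<1<\HS(\mu)$, where $\mu_s$ is the singular part of $\mu$, pointwise delays included. For cells of equal length, the answer is given by the function
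\[
H(\sigma)=\inf\left\{\int_{-1}^0 J(|f(\theta)|)\,\diff\theta \;:\; |f|\le 1,\ \rho\left(\int_{-1}^0 e^{\sigma\theta}f(\theta)\,\diff\mu(\theta)\right)\ge 1\right\},
\]
where $J$ is the Cram\'er transform of the uniform law on the unit circle. The following statements hold almost surely.
\begin{enumerate}
\item For $\sigma\ge0$ with $H(\sigma)<\infty$, characteristic roots with real part at least $\sigma$ first appear at frequency $e^{NH(\sigma)+o(N)}$. For $\beta>H(\sigma)$, there are $e^{N(\beta-H(\sigma))+o(N)}$ of them below frequency $e^{\beta N}$ (Theorem~\ref{thm:main}).
\item For a scalar integrable kernel of total variation $V$, the supremum of the exponent of the lowest unstable frequency over the distribution of the cells is $J(1/V)$. No convergent quadrature rule with weights tending to zero does better, once its nodes carry small independent uniform errors of size $e^{-o(N)}$ (Theorem~\ref{thm:melvin}).
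\item Let $T_\ast=2\inf_{\sigma>0}H(\sigma)/\sigma$. Solutions with $C^2$ initial conditions decay exponentially on $[0,TN]$ if $T<T_\ast$. If $T>T_\ast$, solutions with generic $C^3$ initial conditions are exponentially large at time $TN$, with an explicit exponent (Theorem~\ref{thm:time}).
\item A first-order low-pass filter of bandwidth $e^{\gamma N}$, or the rounding of the delays to a clock of that rate, restores exponential stability for large $N$ if $0<\gamma<H(0)$, and fails to do so if $\gamma>H(0)$ (Theorem~\ref{thm:implementation}).
\end{enumerate}

Instabilities caused by the quadrature of a distributed delay are well known in finite spectrum assignment \cite{EDR,MMRD,Mirkin}. A total variation condition for a safe implementation appears in \cite{MMRD}, and it is shown in \cite{MondieMichiels} that a low-pass filter makes sufficiently precise quadratures safe. To our knowledge, the scales in 1)--4) have not been identified before. Several ideas behind our results come from other areas. Mean densities of zeros and level crossings of exponential sums were studied in \cite{JessenTornehave,Kac}, and mean recurrence times which are exponential in the number of terms appear in \cite{MazurMontroll}. These results average over an infinite range for a fixed number of terms, so they do not locate the first occurrence. The fact that random nodes suppress aliasing is classical in sampling and antenna theory \cite{ShapiroSilverman,Lo}, and the count in 1) has the same form as in the random energy model \cite{Derrida}. We also use the two standard tools of Cram\'er's theorem, exponential moments and changes of measure \cite{DemboZeitouni}.

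Section~\ref{sec:model} introduces the random perturbations and the function $H$. Section~\ref{sec:frequency} contains our main result and its scalar form, and Section~\ref{sec:consequences} deals with solutions and implementations. We return to the example of \cite{NCM} in Section~\ref{sec:example} and conclude in Section~\ref{sec:conclusion}.

\paragraph*{Notation.} Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the inner product $\langle Y,X\rangle=\tr(Y^\ast X)$ and the associated norm $\|\cdot\|$, and $|\mu|$ is the corresponding total variation measure. We write $\rho$ for the spectral radius, $\I$ for the identity matrix, $\T$ for the unit circle, and $x_t$ for the function $\theta\mapsto x(t+\theta)$ on $[-1,0]$. A step function is a function which is constant on each interval of a finite partition.

\section{Random perturbations of the delays}
\label{sec:model}

Throughout the paper, $\mu$ is a finite Borel measure on $[-1,0]$ with values in the real $n\times n$ matrices, and $\mu(\{0\})=0$. We write $\mu=\mu_a+\mu_s$ for its decomposition into absolutely continuous and singular parts. Every continuous initial condition satisfying \eqref{sys} at $t=0$ yields a unique continuous solution \cite{NCM}. The equation is \emph{exponentially stable} if there are $K,c>0$ such that $\|x_t\|_\infty\le Ke^{-ct}\|x_0\|_\infty$ for all solutions and all $t\ge0$.

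\subsection{Hale--Silkowski radius}

\begin{definition}
A \emph{profile} is a Borel function $f\colon[-1,0]\to\CC$ with $|f|\le1$. We set
\[
F_f(s)=\int_{-1}^0e^{s\theta}f(\theta)\,\diff\mu(\theta),\qquad \HS(\mu)=\sup_{f}\rho\left(\int_{-1}^0 f\,\diff\mu\right),
\]
where the supremum is over all profiles, and we write $F$ for $F_f$ when $f\equiv1$.
\end{definition}

The \emph{characteristic roots} of \eqref{sys} are the zeros of $\det(\I-F(s))$. Each of them gives an exponential solution. Hence an exponentially stable equation has no root in some half-plane $\Re s\ge-c$ with $c>0$.

\begin{remark}\label{rem:max}
The spectral radius of a holomorphic matrix function is subharmonic \cite{Vesentini}. If $\sup|f|<1$, then $f_\zeta=(f+\zeta)/(1+\bar f\zeta)$ is holomorphic in $\zeta$ near the closed unit disc, equals $f$ at $\zeta=0$, and is unimodular for $\zeta\in\T$. By the maximum principle, $\HS(\mu)$ is therefore also the supremum over unimodular profiles, which is the definition in \cite{CNM}. For $n=1$, it is the total variation of $\mu$.
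\end{remark}

Most of our results are stated under the assumption
\begin{equation}\label{A}\tag{A}
\text{\eqref{sys} is exponentially stable and }\HS(\mu_s)<1.
\end{equation}
Its second part is automatic for integrable kernels. For an integrable kernel plus finitely many pointwise delays, it is the classical Hale--Silkowski condition on the pointwise delays alone. Its role is discussed in Remark~\ref{rem:singular}.

\subsection{The perturbed equation}

We fix a probability density $p$ on $[-1,0]$ which is bounded and positive almost everywhere, and we set $\diff\nu=p\,\diff\theta$. The case of equal cells, as in \cite{NCM}, is $p\equiv1$.

\begin{definition}\label{def:random}
Let $I_1,\dots,I_N$ be a partition of $[-1,0]$ into intervals with $\nu(I_j)=1/N$, and let $\theta_1,\dots,\theta_N$ be independent, with $\theta_j$ uniformly distributed in $I_j$. The \emph{random perturbation with $N$ cells} is the map $\varphi_N$ equal to $\theta_j$ on $I_j$. The perturbed equation is
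\begin{equation}\label{sysN}
x(t)=\sum_{j=1}^NA_j\,x(t+\theta_j),
\end{equation}
where $A_j=\mu(I_j)$. Its characteristic roots are the zeros of $\det(\I-G_N(s))$, where $G_N(s)=\sum_jA_je^{s\theta_j}$, and its \emph{lowest unstable frequency} is
\[
\Omega_N=\inf\{|\Im s| : \det(\I-G_N(s))=0,\ \Re s\ge0\}\in[0,+\infty].
\]
\end{definition}

We omit the dependence of $I_j$, $\theta_j$, and $A_j$ on $N$. All almost sure statements will come from the Borel--Cantelli lemma, so they hold whatever the joint law of the perturbations for different values of $N$.

We have $|I_j|\ge1/(N\|p\|_\infty)$ and $\|\varphi_N-\id\|_\infty\le\max_j|I_j|\to0$. Since $G_N(s)=\int e^{s\varphi_N}\diff\mu$, the functions $G_N$ converge to $F$ locally uniformly, and they are uniformly bounded and uniformly Lipschitz on each right half-plane. As $\mu(\{0\})=0$, we can fix an integer $\bar\sigma>0$ with $\int e^{\bar\sigma\theta}\diff|\mu|<1/2$. For large $N$, we then have
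\begin{equation}\label{eq:half}
\|G_N(s)\|\le\sum_{j}\|A_j\|e^{\bar\sigma\theta_j}\le\tfrac12\qquad\text{if }\Re s\ge\bar\sigma.
\end{equation}
All these facts are uniform with respect to the choice of the $\theta_j$.

\subsection{Entropy of a profile}

For $\kappa\ge0$ and $r\in[0,1]$, let
\[
L(\kappa)=\log\left(\frac1{2\pi}\int_0^{2\pi}e^{\kappa\cos\xi}\,\diff\xi\right),\qquad J(r)=\sup_{\kappa\ge0}\bigl(\kappa r-L(\kappa)\bigr).
\]
The derivative $L'$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$, and
\begin{equation}\label{eq:legendre}
J(L'(\kappa))=\kappa L'(\kappa)-L(\kappa).
\end{equation}
The function $J$ is convex and strictly increasing, it is smooth on $[0,1)$, and it satisfies $J(0)=0$ and $J(1^-)=J(1)=+\infty$. The law on $\T$ with density $e^{\kappa\cos(\xi-\xi_0)-L(\kappa)}$ has mean $L'(\kappa)e^{i\xi_0}$. By \eqref{eq:legendre}, every $z$ with $|z|<1$ is thus the mean of a law on $\T$ whose relative entropy with respect to the uniform law is $J(|z|)$.

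\begin{definition}
The \emph{entropy} of a profile $f$ is $\Ent(f)=\int J(|f|)\,\diff\nu$. For $\sigma\in\R$ and $\beta>0$, we set
\[
H(\sigma)=\inf\{\Ent(f):\rho(F_f(\sigma))\ge1\},\qquad K_{\sigma,\beta}=\{F_f(\sigma):\Ent(f)\le\beta\},
\]
with $\inf\emptyset=+\infty$.
\end{definition}

\begin{proposition}\label{prop:H}
\leavevmode
\begin{enumerate}
\item The set $K_{\sigma,\beta}$ is compact and convex, and it is nonincreasing in $\sigma$. The function $H$ is nondecreasing and lower semicontinuous, and $H(\bar\sigma)=+\infty$.
\item Assume that $\HS(\mu_s)<1$. Then $H(0)>0$ and, for all $\sigma\ge0$ and $\alpha>H(\sigma)$, there is a profile $f$ with $\Ent(f)<\alpha$ and $\rho(F_f(\sigma))>1$. Moreover, $H(0)<+\infty$ if and only if $\HS(\mu)>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The profiles with $\Ent(f)\le\beta$ form a bounded convex subset of $L^2(|\mu|+\nu)$. It is closed by Fatou's lemma, hence weakly compact. If $f_i\to f$ weakly and $\sigma_i\to\sigma$, then $F_{f_i}(\sigma_i)\to F_f(\sigma)$. It follows that $K_{\sigma,\beta}$ is compact and convex, that $H$ is lower semicontinuous, and that $H(\sigma)$ is attained when it is finite. For $\sigma'\ge\sigma$, we have $F_f(\sigma')=F_g(\sigma)$ with $g=e^{(\sigma'-\sigma)\theta}f$ and $|g|\le|f|$, which gives the monotonicity statements. Finally, $\|F_f(\bar\sigma)\|<1/2$ for every profile. This proves 1).

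Assume that $\HS(\mu_s)<1$. If $H(0)=0$, a minimizer would vanish almost everywhere and would give $\HS(\mu_s)\ge1$. Hence $H(0)>0$.

Let $\sigma\ge0$ and let $f$ satisfy $\Ent(f)<\alpha$ and $\rho(F_f(\sigma))\ge1$. Write $F_f(\sigma)=X_s+X_a$ according to the decomposition of $\mu$. By subharmonicity,
\[
m(r)=\max_{\zeta\in\T}\rho(X_s+r\zeta X_a)
\]
is a convex function of $\log r$. Since $m(0^+)=\rho(X_s)<1\le m(1)$, we have $m(r)>1$ for all $r>1$.

For $\delta>0$, consider the linear space of the matrices $\int e^{\sigma\theta}g\,\diff\mu_a$, where $g$ is bounded and vanishes on $\{|f|>1-\delta\}$. These spaces increase as $\delta$ decreases, so they are all equal for small $\delta$. Since $|f|<1$ almost everywhere, $X_a$ is a limit of their elements. Hence $X_a=\int e^{\sigma\theta}g\,\diff\mu_a$ for some such $\delta$ and $g$. Keep $f$ unchanged on a Lebesgue-null set carrying $\mu_s$, and replace it elsewhere by $\zeta(f+(r-1)g)$, where $\zeta\in\T$. For $r>1$ close to $1$, this is a profile of entropy less than $\alpha$, because $J$ is Lipschitz on $[0,1-\delta/2]$. The corresponding matrix is $X_s+r\zeta X_a$, whose spectral radius exceeds $1$ for a suitable $\zeta$.

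In particular, $H(0)<+\infty$ implies $\HS(\mu)>1$. Conversely, if $\rho(F_f(0))>1$, then $f/\rho(F_f(0))$ has finite entropy, so $H(0)<+\infty$.
\end{proof}

\section{Frequency of the instability}
\label{sec:frequency}

We first show that, at any large frequency, $G_N$ is unlikely to be far from $K_{\sigma,\beta}$. We then show that a destabilizing profile of nearly minimal entropy is reproduced at some frequency, as soon as the range of frequencies is long enough. The two steps are combined in Section~\ref{sec:criterion}.

\subsection{Absence of unstable roots}

The phases $e^{i\omega\theta_j}$ are far from uniform when $|\omega|$ is at most of order $N$. Nevertheless, the next estimate holds above a frequency which does not depend on $N$.

\begin{lemma}\label{lem:deviation}
Let $\sigma\in\R$ and $\beta,\eta>0$. There exist $R$ and $N_0$ such that, for $N\ge N_0$ and $|\omega|\ge R$,
\[
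\Prob\bigl(\dist(G_N(\sigma+i\omega),K_{\sigma,\beta})>\eta\bigr)\le e^{-\beta N}.
\]
\end{lemma}

\begin{proof}
Let $h(Y)=\max_{X\in K_{\sigma,\beta}}\Re\langle Y,X\rangle$ and $\delta=\eta/10$. The set $K_{\sigma,\beta}$ is compact and convex, and $G_N(\sigma+i\omega)$ stays in a fixed bounded set. Hence there is a finite set of matrices of norm $1$ such that the event in the statement implies
\begin{equation}\label{eq:halfspace}
\Re\langle Y,G_N(\sigma+i\omega)\rangle>h(Y)+5\delta
\end{equation}
for some $Y$ in this set. It suffices to show that, for fixed $Y$, \eqref{eq:halfspace} has probability $o(e^{-\beta N})$, uniformly in $|\omega|\ge R$.

Decompose the complex measure $e^{\sigma\theta}\langle Y,\diff\mu\rangle$ as $y_0\,\diff\nu+\diff\chi$, with $\chi$ singular, and let $\|\chi\|$ be the total variation of $\chi$. Choose a nowhere vanishing step function $y$ with $\int|y-y_0|\,\diff\nu\le\delta$. By continuity, there is $\kappa>0$ such that the function $r=L'(\kappa|y|)$ has entropy $\beta$. Consider the profile equal to $r\bar y/|y|$ almost everywhere and to the conjugate of $\diff\chi/\diff|\chi|$ on a null set carrying $\chi$. It shows that
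\[
h(Y)\ge\|\chi\|+\int|y|\,r\,\diff\nu-\delta.
\]
On the other hand, $y$ is constant on all but a bounded number of cells, so
\[
\Re\langle Y,G_N(\sigma+i\omega)\rangle\le\|\chi\|+\frac1N\sum_j\Re\bigl(y(\theta_j)e^{i\omega\theta_j}\bigr)+\delta+o(1).
\]
In this proof, $o(1)$ is deterministic and uniform in $\omega$. For large $N$, \eqref{eq:halfspace} therefore implies
\begin{equation}\label{eq:average}
\frac1N\sum_j\Re\bigl(y(\theta_j)e^{i\omega\theta_j}\bigr)\ge\int|y|\,r\,\diff\nu+2\delta.
\end{equation}

Let $\Psi(\theta,\xi)=\exp\bigl(\kappa\Re(y(\theta)e^{i\xi})-L(\kappa|y(\theta)|)\bigr)$, which has mean $1$ in $\xi$. We have $\frac1N\sum_jL(\kappa|y(\theta_j)|)=\int L(\kappa|y|)\,\diff\nu+o(1)$. By \eqref{eq:legendre} and the choice of $\kappa$, \eqref{eq:average} implies
\[
\prod_j\Psi(\theta_j,\omega\theta_j)\ge e^{N(\beta+2\kappa\delta-o(1))}.
\]
By independence and the inequality of arithmetic and geometric means,
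\begin{equation}\label{eq:amgm}
\mathbb E\prod_j\Psi(\theta_j,\omega\theta_j)\le\left(\int_{-1}^0\Psi(\theta,\omega\theta)\,p_N(\theta)\,\diff\theta\right)^N,
\end{equation}
where $p_N=1/(N|I_j|)$ on $I_j$. This value is the average of $p$ on $I_j$, so $p_N\to p$ in $L^1$.

Approximate $p$ in $L^1$ by a step function, and approximate $\Psi$ uniformly by a partial sum of its Fourier series in $\xi$, of some degree $m_0$. For large $N$, the integral in \eqref{eq:amgm} is then at most $1+\kappa\delta/2$ plus a fixed finite linear combination of the integrals
\begin{equation}\label{eq:harmonics}
\int_Be^{im\omega\theta}\,\diff\theta,\qquad B\text{ an interval},\quad 1\le|m|\le m_0.
\end{equation}
Each of them has modulus at most $2/|\omega|$. So the right-hand side of \eqref{eq:amgm} is at most $e^{\kappa\delta N}$ for $|\omega|\ge R$, if $R$ is large. By Markov's inequality, \eqref{eq:halfspace} has probability at most $e^{-N(\beta+\kappa\delta-o(1))}$.
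\end{proof}

For $q\in\Z$, let $\Pi_q(\sigma)=\{s\in\CC:\Re s\ge\sigma,\ q\le\Im s\le q+1\}$.

\begin{proposition}\label{prop:strip}
Assume that \eqref{sys} has no characteristic root with $\Re s\ge\sigma$, and let $0<\beta<H(\sigma)$. There exist $C$, $R$, and $N_0$ such that, for each $N\ge N_0$ and each $q\in\Z$, the following holds with probability at least $1-Ce^{-\beta N}$:
\begin{enumerate}
\item $\I-G_N$ is invertible on $\Pi_q(\sigma)$, with $\|(\I-G_N)^{-1}\|\le C$;
\item if $|q|\ge R$, then $\rho(G_N)<1$ on $\Pi_q(\sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:half}, we only need to consider $\sigma\le\Re s\le\bar\sigma$. Since $\beta<H(\sigma)$, we have $\rho<1$ on the compact set $K_{\sigma,\beta}$, and hence on its closed $2\eta$-neighborhood for some $\eta>0$. On this neighborhood, $X\mapsto(\I-X)^{-1}$ is bounded.

By the uniform Lipschitz bound, there is a finite subset $S$ of the rectangle $[\sigma,\bar\sigma]+i[0,1]$, independent of $N$ and $q$, such that every value of $G_N$ on the rectangle translated by $iq$ is within $\eta$ of a value on $S+iq$. Apply Lemma~\ref{lem:deviation} at the points of $S+iq$, and recall that $K_{\sigma',\beta}\subset K_{\sigma,\beta}$ for $\sigma'\ge\sigma$. This gives both claims for $|q|\ge R$, with $R$ large.

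The rectangles with $|q|<R$ cover a compact set on which $\I-F$ is invertible and $G_N\to F$ uniformly. This gives the first claim for these $q$.
\end{proof}

\subsection{Existence of unstable roots}

The next lemma plays the role that Kronecker's theorem has in the classical Hale--Silkowski Criterion. In view of Theorem~\ref{thm:melvin}, we state it for arbitrary real matrices $A_1,\dots,A_N$, intervals $I_1,\dots,I_N\subset[-1,0]$, and points $t_j\in I_j$, all deterministic and depending on $N$, such that
\begin{equation}\label{eq:array}
\sup_N\sum_j\|A_j\|<\infty,\qquad\max_j|I_j|\to0,\qquad\frac1N\log\min_j|I_j|\to0.
\end{equation}
As before, the $\theta_j$ are independent and uniform in $I_j$, and $G_N(s)=\sum_jA_je^{s\theta_j}$. The perturbations of Definition~\ref{def:random} satisfy \eqref{eq:array}.

\begin{lemma}\label{lem:recurrence}
Assume \eqref{eq:array}. Let $f$ be a profile, $0<\alpha<\beta$, and $D\subset\CC$ a closed disc. Suppose that, for each $N$, there are complex numbers $f_1,\dots,f_N$ of modulus less than $1$ such that
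\begin{enumerate}[label={(\alph*)}]
\item $\sum_jA_jf_je^{st_j}\to F_f(s)$ locally uniformly in $s$;
\item $\sum_j\|A_j\|^2(1-|f_j|^2)\to0$;
\item $\limsup_{N}\frac1N\sum_jJ(|f_j|)<\alpha$.
\end{enumerate}
Then, almost surely, there are for large $N$ sets $W_N\subset[\frac14e^{\beta N},\frac12e^{\beta N}]$, with at least $e^{(\beta-\alpha)N}$ points at mutual distances at least $2\pi$, such that
\begin{equation}\label{eq:recurrence}
\max_{\omega\in W_N}\ \max_{s\in D}\|G_N(s+i\omega)-F_f(s)\|\to0.
\end{equation}
\end{lemma}

\begin{proof}
By a diagonal argument, it suffices to fix $\eta>0$ and to obtain such sets with the left-hand side of \eqref{eq:recurrence} at most $3\eta$. For $z\in\T^N$, let
\[
\Phi(s,z)=\sum_jA_jz_je^{st_j},\qquad E_\eta=\Bigl\{z\in\T^N:\max_{s\in D}\|\Phi(s,z)-F_f(s)\|<\eta\Bigr\},
\]
and let $v_N$ be the Haar measure of $E_\eta$.

\emph{Step 1: a lower bound on $v_N$.} Let $\mathbb Q$ be a product law on $\T^N$ whose $j$-th factor has mean $f_j$ and relative entropy $J(|f_j|)$. The variance of $\Phi(s,\cdot)$ under $\mathbb Q$ is $\sum_j\|A_j\|^2|e^{st_j}|^2(1-|f_j|^2)$. By (b), it tends to $0$ uniformly on a circle surrounding $D$. Cauchy's formula and (a) then give $\mathbb Q(E_\eta)\to1$. Relative entropy does not increase when both laws are restricted to the partition $\{E_\eta,E_\eta^c\}$, so
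\[
\mathbb Q(E_\eta)\log\frac1{v_N}\le\sum_jJ(|f_j|)+\log2.
\]
By (c), there is $\alpha'<\alpha$ such that $v_N\ge e^{-\alpha'N}$ for large $N$.

\emph{Step 2: smoothing.} Consider the probability density $c_N\cos^{2N^2}(\xi/2)$ with respect to the uniform law on $\T$. It is a trigonometric polynomial of degree $N^2$, and $c_N\le2N^2+1$. Let $g$ be the convolution of the indicator function of $E_\eta$ with this density in each variable. Then $0\le g\le1$, the mean of $g$ is $v_N$, and $g$ has degree at most $N^2$ in each variable.

By the first condition in \eqref{eq:array}, there is $c\in(0,\pi)$, independent of $N$, such that a point of $E_\eta$ and a point outside $E_{2\eta}$ differ by an angle at least $c$ in some coordinate. Hence, for large $N$,
\begin{equation}\label{eq:tail}
g(z)\le N(2N^2+1)\cos^{2N^2}(c/2)\le v_N/4\qquad\text{for }z\notin E_{2\eta}.
\end{equation}

\emph{Step 3: uncorrelated frequencies.} Let $\epsilon=N^{-3}\min_j|I_j|$ and $U=(e^{2\pi i\theta_j/\epsilon})_{j}\in\T^N$. Each $I_j$ is a union of intervals of length $\epsilon$ and of a remainder of relative length at most $N^{-3}$. So the law of $U$ is within $N^{-2}$ of the Haar measure in total variation. Up to this error in probability, we may assume that $U$ is Haar distributed. Write $U^q=(U_j^q)_j$.

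Let $\mathcal P$ be the set of primes $q$ with $2\pi q/\epsilon\in[\frac14e^{\beta N},\frac12e^{\beta N}]$, and let $P$ be its cardinality. Since $\epsilon=e^{-o(N)}$, the prime number theorem gives $P=e^{(\beta+o(1))N}$, and all these primes exceed $N^2$ for large $N$. If $q\ne q'$ belong to $\mathcal P$ and $m,m'\in\Z^N$ have entries of modulus at most $N^2$, then $qm=q'm'$ forces $m=m'=0$. Expanding $g$ in Fourier series, we see that the variables $g(U^q)$, $q\in\mathcal P$, are pairwise uncorrelated. They have mean $v_N$ and variance at most $v_N$. By Chebyshev's inequality,
\[
\sum_{q\in\mathcal P}g(U^q)\ge\tfrac12Pv_N
\]
except with probability at most $4/(Pv_N)$. In that case, \eqref{eq:tail} and $g\le1$ show that $U^q\in E_{2\eta}$ for at least $Pv_N/4$ primes $q\in\mathcal P$. For large $N$, this number is at least $e^{(\beta-\alpha)N}$. The exceptional probabilities $N^{-2}+4/(Pv_N)$ are summable.

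Finally, for $\omega=2\pi q/\epsilon$, we have $G_N(s+i\omega)=\sum_jA_jU_j^qe^{s\theta_j}$. By \eqref{eq:array}, this is within $\eta$ of $\Phi(s,U^q)$ on $D$ for large $N$, whatever the values of the $\theta_j$. The frequencies associated with the primes found above form the required set.
\end{proof}

We now return to the perturbations of Definition~\ref{def:random}.

\begin{proposition}\label{prop:existence}
Assume that $\HS(\mu_s)<1$, and let $\sigma\ge0$ and $H(\sigma)<\alpha<\beta$. There exist a profile $f$ and a real number $\lambda>\sigma$, both deterministic, such that $\lambda$ is an isolated zero of $\det(\I-F_f)$ and the conclusion of Lemma~\ref{lem:recurrence} holds with $D=\{|s-\lambda|\le1\}$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:H} gives a profile with $\Ent(f)<\alpha$ and $\rho(F_f(\sigma))>1$. Both strict inequalities persist if we multiply $f$ by a number $r<1$ close to $1$, and then approximate it in $L^1(|\mu|+\nu)$ by a continuous function of modulus at most $r$. On the countable set of atoms of $\mu$, replace this function by the function $f_\zeta$ of Remark~\ref{rem:max}. The entropy does not change and, by the maximum principle, some $\zeta\in\T$ preserves the inequality $\rho(F_f(\sigma))>1$.

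Since $F_f(s)\to0$ as $s\to+\infty$, there is $\lambda>\sigma$ with $\rho(F_f(\lambda))=1$. After multiplying $f$ by a unimodular constant, $\lambda$ is a zero of $\det(\I-F_f)$. This entire function tends to $1$ at $+\infty$, so the zero is isolated. The resulting profile is unimodular at the atoms, and elsewhere it coincides with a continuous function $f_c$ of modulus at most $r$.

It remains to construct the numbers $f_j$. Let $t_j$ be the midpoint of $I_j$, let $\mu_c$ be the nonatomic part of $\mu$, and enumerate the atoms, if there are any. Choose integers $k_N\to\infty$ and numbers $r_N\uparrow1$ so slowly that
\[
k_N\max_j|\mu_c|(I_j)\to0\qquad\text{and}\qquad k_NJ(r_N)/N\to0.
\]
Call a cell \emph{marked} if it contains one of the first $k_N$ atoms. If $I_j$ is marked, let $f_j=r_Nf(a)$, where $a$ is the first atom in $I_j$. Otherwise, let $f_j=f_c(t_j)$. Let $f^N$ be the function equal to $f_j$ on $I_j$.

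At each atom, $f^N\to f$. The marked cells have total $|\mu_c|$-measure tending to $0$, and $f^N-f_c\to0$ uniformly on the other cells. Thus $f^N\to f$ in $L^1(|\mu|)$, which gives (a). If $I(\theta)$ denotes the cell containing $\theta$, the sum in (b) is at most
\[
\int|\mu|(I(\theta))\,\bigl(1-|f^N(\theta)|^2\bigr)\,\diff|\mu|(\theta).
\]
The first factor tends to $0$ if $\theta$ is not an atom, and the second one does if $\theta$ is an atom. So (b) follows by dominated convergence. Lastly, the marked cells contribute $o(1)$ to $\frac1N\sum_jJ(|f_j|)$, and the other cells contribute at most $\Ent(f_c)+o(1)=\Ent(f)+o(1)$. This gives (c).
\end{proof}

\subsection{Entropic Hale--Silkowski Criterion}
\label{sec:criterion}

Let $Z_N(\sigma,\beta)$ be the number of characteristic roots of \eqref{sysN}, counted with multiplicity, such that $\Re s\ge\sigma$ and $|\Im s|\le e^{\beta N}$. Our main result is the following.

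\begin{theorem}\label{thm:main}
Assume \eqref{A}, and let $\sigma\ge0$ and $\beta>0$. The following statements hold almost surely.
\begin{enumerate}
\item If $\beta<H(\sigma)$, then $Z_N(\sigma,\beta)=0$ for all large $N$.
\item If $\beta>H(\sigma)$, then $\frac1N\log Z_N(\sigma,\beta)\to\beta-H(\sigma)$.
\end{enumerate}
In particular, almost surely,
\[
\lim_{N\to\infty}\frac1N\log\Omega_N=H(0).
\]
This limit is positive, and it is finite if and only if $\HS(\mu)>1$.
\end{theorem}

\begin{proof}
By \eqref{eq:half}, the roots in $\Pi_q(\sigma)$ lie in the disc of center $\bar\sigma+iq$ and radius $\bar\sigma+1$, and $|\det(\I-G_N)|\ge2^{-n}$ at the center. The determinant is uniformly bounded on the disc of double radius. By Jensen's formula, the number of roots in $\Pi_q(\sigma)$ is bounded by a deterministic constant, independent of $q$ and of large $N$. Proposition~\ref{prop:strip} then yields
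\[
\mathbb E\,Z_N(\sigma,\beta)=O\bigl(e^{(\beta-\beta')N}\bigr)\qquad\text{for every }\beta'\in(0,H(\sigma)).
\]
Markov's inequality and the Borel--Cantelli lemma give 1) and the upper bound in 2).

For the lower bound, take $H(\sigma)<\alpha<\beta$ and apply Proposition~\ref{prop:existence}. Choose a closed disc $D'\subset D\cap\{\Re s>\sigma\}$, centered at $\lambda$, in which $\lambda$ is the only zero of $\det(\I-F_f)$. By \eqref{eq:recurrence} and Rouch\'e's theorem, for large $N$, each of the disjoint discs $D'+i\omega$, $\omega\in W_N$, contains a root of \eqref{sysN}. Hence $Z_N(\sigma,\beta)\ge e^{(\beta-\alpha)N}$, and we let $\alpha$ decrease to $H(\sigma)$ along a sequence.

The limit of $\frac1N\log\Omega_N$ follows by taking $\sigma=0$ and $\beta$ rational. The last assertion is contained in Proposition~\ref{prop:H}.
\end{proof}

\begin{remark}\label{rem:singular}
If $\HS(\mu_s)>1$, there is a profile of zero entropy with $\rho(F_f(0))>1$. The proof of Proposition~\ref{prop:existence} then applies with $\sigma=0$ and any $\alpha>0$, and it gives $\Omega_N\le e^{o(N)}$ almost surely. Thus, apart from the case $\HS(\mu_s)=1$, the condition on $\mu_s$ in \eqref{A} is necessary for the instability to be exponentially remote.
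\end{remark}

\subsection{Quantitative Melvin Criterion}

The exponent $H(0)$ depends on the density $p$ of the cells. We now bound the exponent for general quadrature rules with uncertain nodes, and we show that the bound is optimal in the scalar case.

\begin{theorem}\label{thm:melvin}
\leavevmode
\begin{enumerate}
\item Assume that $\HS(\mu)>1$. Consider any weights $A_j$, nodes $t_j$, and intervals $I_j\ni t_j$ satisfying \eqref{eq:array}, such that $\max_j\|A_j\|\to0$ and $\sum_jA_j\psi(t_j)\to\int\psi\,\diff\mu$ for every continuous $\psi$. If the $\theta_j$ are independent and uniform in $I_j$, then the lowest unstable frequency of \eqref{sysN} satisfies, almost surely,
\[
\limsup_{N\to\infty}\frac1N\log\Omega_N\le J\bigl(1/\HS(\mu)\bigr).
\]
\item Assume that $n=1$, that $\diff\mu=g\,\diff\theta$ with $V=\int_{-1}^0|g|\,\diff\theta>1$, and that \eqref{sys} is exponentially stable. For the perturbations of Definition~\ref{def:random}, the supremum over $p$ of the almost sure limit of $\frac1N\log\Omega_N$ is $J(1/V)$. If $g$ is bounded and nonzero almost everywhere, it is attained at $p=|g|/V$.
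\end{enumerate}
\end{theorem}

\begin{proof}
Let $1/\HS(\mu)<r<1$. By density in $L^1(|\mu|)$, there is a continuous $f$ with $|f|\le r$ and $\rho(F_f(0))>1$. As in the proof of Proposition~\ref{prop:existence}, after multiplying $f$ by a unimodular constant, $\det(\I-F_f)$ has an isolated zero $\lambda>0$. Set $f_j=f(t_j)$. Condition (a) of Lemma~\ref{lem:recurrence} holds by the convergence of the rule and equicontinuity in $s$. Condition (b) holds because $\sum_j\|A_j\|^2\to0$, and (c) holds for every $\alpha>J(r)$. By that lemma and Rouch\'e's theorem, for each $\beta>J(r)$, almost surely $\Omega_N\le e^{\beta N}$ for large $N$. This proves 1).

In the setting of 2), assumption \eqref{A} holds, so the limit is $H(0)$ by Theorem~\ref{thm:main}. The profile $\operatorname{sign}(g)/V$ shows that $H(0)\le J(1/V)$. Let $\delta=\int\bigl||g|-Vp\bigr|\,\diff\theta$, and suppose that $\delta<1$. If $|F_f(0)|\ge1$, then $1\le V\int|f|\,\diff\nu+\delta$. Jensen's inequality gives $\Ent(f)\ge J((1-\delta)/V)$, and hence $H(0)\ge J((1-\delta)/V)$. We can choose $p$ so that $\delta$ is arbitrarily small, and so that $\delta=0$ when $g$ is bounded and nonzero almost everywhere.
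\end{proof}

\section{Solutions and implementations}
\label{sec:consequences}

In this section, \eqref{sysN} is the perturbed equation of Definition~\ref{def:random}.

\subsection{Time of the instability}

Set $D_N\phi=\sum_jA_j\phi(\theta_j)-\phi(0)$ and, for an integer $k\ge2$,
\[
\mathcal C_N^k=\bigl\{\phi\in C^k([-1,0];\R^n):D_N\phi^{(l)}=0\text{ for }0\le l\le k-2\bigr\}.
\]
In particular, $\mathcal C_N^2$ is the set of all $C^2$ initial conditions of continuous solutions of \eqref{sysN}. Define
\[
\Lambda(T)=\sup_{\sigma\ge0}\bigl(\sigma T-kH(\sigma)\bigr),\qquad T_\ast=k\inf_{\sigma>0}\frac{H(\sigma)}{\sigma}.
\]

\begin{theorem}\label{thm:time}
Assume \eqref{A} and $\HS(\mu)>1$, and let $k\ge2$. Then $0<T_\ast<\infty$, and the following statements hold.
\begin{enumerate}
\item For each $T\in(0,T_\ast)$, there are $K,c>0$ such that, almost surely for large $N$, every solution of \eqref{sysN} with $x_0\in\mathcal C_N^k$ satisfies
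\[
|x(t)|\le Ke^{-ct}\|x_0\|_{C^k}\qquad\text{for }0\le t\le TN.
\]
\item There is a deterministic set $\mathcal D$, which is a countable union of proper subspaces of $\R^n$, such that the following holds almost surely. If $\phi_N\in\mathcal C_N^k$ is bounded in $C^{k+1}$ and $D_N\phi_N^{(k-1)}$ converges to a vector $d\notin\mathcal D$, then the solution $x^N$ of \eqref{sysN} with initial condition $\phi_N$ satisfies
\[
\lim_{N\to\infty}\frac1N\log\|x^N_{TN}\|_\infty=\Lambda(T)>0\qquad\text{for every }T>T_\ast.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $H(\bar\sigma)=+\infty$, we have $T_\ast\ge kH(0)/\bar\sigma>0$. A profile of finite entropy with $\rho(F_f(0))>1$ shows that $H(\sigma)$ is finite for small $\sigma>0$, so $T_\ast<\infty$. Clearly $\Lambda(T)>0$ for $T>T_\ast$, while $\Lambda(T)\le(T/T_\ast-1)kH(0)<0$ for $0<T<T_\ast$.

\emph{Step 1: Laplace transform.} Extend $\phi\in\mathcal C_N^k$ to $[-1,\infty)$ by its Taylor polynomial at $0$, multiplied by a fixed smooth cutoff which equals $1$ near $0$ and vanishes on $[1,\infty)$. If $x$ is the solution with $x_0=\phi$, then $v=x-\phi$ vanishes on $[-1,0]$ and satisfies, for $t\ge0$,
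\[
v(t)=\sum_jA_jv(t+\theta_j)+w(t),\qquad w(t)=\sum_jA_j\phi(t+\theta_j)-\phi(t).
\]
The function $w$ vanishes on $[2,\infty)$, and $w^{(l)}(0)=D_N\phi^{(l)}$. Integrating by parts, we see that its Laplace transform satisfies, on each right half-plane,
\begin{equation}\label{eq:forcing}
|\widehat w(s)|\le C(1+|s|)^{-k}\|\phi\|_{C^k}.
\end{equation}
If $\phi\in C^{k+1}$ and we use the Taylor polynomial of degree $k+1$, one more integration gives
\begin{equation}\label{eq:forcing2}
s^k\widehat w(s)=D_N\phi^{(k-1)}+O\bigl(|s|^{-1}\|\phi\|_{C^{k+1}}\bigr).
\end{equation}
By \eqref{eq:half}, $e^{-\bar\sigma t}v(t)$ is integrable and $\widehat v=(\I-G_N)^{-1}\widehat w$ for $\Re s\ge\bar\sigma$. This formula extends $\widehat v$ meromorphically to $\CC$. Since $k\ge2$, we have the absolutely convergent representation
\begin{equation}\label{eq:inversion}
v(t)=\frac1{2\pi i}\int_{\Re s=\bar\sigma}e^{st}\,\widehat v(s)\,\diff s.
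\end{equation}

\emph{Step 2: upper bounds.} By \eqref{A} and the lower semicontinuity of $H$, there is $\sigma_0<0$ such that $H(\sigma_0)>0$ and \eqref{sys} has no root with $\Re s\ge\sigma_0$. Let $\delta$ be the inverse of a large integer, and let $\sigma_l=(l-1)\delta$ for $1\le l\le m$, where $\sigma_m=\bar\sigma$. For $0\le l<m$, let $\beta_l=\min\{H(\sigma_l),1/\delta\}-\delta$. We take $\delta$ so small that $\beta_0>\delta$.

Let $C$ be a constant for which Proposition~\ref{prop:strip} holds for all the pairs $(\sigma_l,\beta_l)$, and which bounds $\|(\I-G_N)^{-1}\|$ on $\Re s\ge\bar\sigma$. For $q\in\Z$, let $\ell(q)\le m$ be the least $l$ such that $(\I-G_N)^{-1}$ exists and has norm at most $C$ on $\Pi_q(\sigma_l)$. Then $\Prob(\ell(q)>l)\le Ce^{-\beta_lN}$ for all $q$ and $l<m$. We claim that, almost surely for large $N$,
\begin{equation}\label{eq:sparse}
\sum_{q:\ \ell(q)>l}(1+|q|)^{-k}\le e^{-k(\beta_l-\delta)N}\qquad\text{for }0\le l<m.
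\end{equation}
Indeed, let $\Theta=e^{(\beta_l-\delta)N}$. The probability that the sum contains a term with $|q|\le\Theta$ is $O(e^{-\delta N})$. The terms with $|q|>\Theta$ have total expectation $O(e^{-\beta_lN}\Theta^{1-k})=O(e^{-\delta N}\Theta^{-k})$. The claim follows from Markov's inequality and the Borel--Cantelli lemma.

We now move the contour in \eqref{eq:inversion} by a different amount in each strip. In the strip $q\le\Im s\le q+1$, we use the vertical segment $\Re s=\sigma_{\ell(q)}$, and we join consecutive segments horizontally. This contour and the region to its right lie in $\bigcup_q\Pi_q(\sigma_{\ell(q)})$, where $\|(\I-G_N)^{-1}\|\le C$. Together with \eqref{eq:forcing}, this justifies the deformation. We estimate each horizontal segment together with the adjacent vertical segment of larger real part. Using \eqref{eq:sparse}, we obtain, for $t\ge0$,
\begin{align*}
|v(t)|&\le C'\|\phi\|_{C^k}\sum_{q\in\Z}(1+|q|)^{-k}e^{\sigma_{\ell(q)}t}\\
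&\le C''\|\phi\|_{C^k}\left(e^{\sigma_0t}+\sum_{l=0}^{m-1}e^{\sigma_{l+1}t-k(\beta_l-\delta)N}\right),
\end{align*}
with deterministic constants independent of $N$.

Let $0\le t\le TN$. The term with $l=0$ equals $e^{-k(\beta_0-\delta)N}$. The terms with $l\ge1$ are at most $e^{N\Lambda_\delta(T)}$, where
\[
\Lambda_\delta(T)=\max\{\Lambda(T),\ \bar\sigma T-k/\delta\}+(T+2k)\delta,
\]
and $\Lambda_\delta(T)\to\Lambda(T)$ as $\delta\to0$. If $T<T_\ast$ and $\delta$ is small, all the terms of the last sum are thus at most $e^{-c'N}\le e^{-c't/T}$ for some $c'>0$. This proves 1). If $T>T_\ast$, letting $\delta\to0$ gives the upper bound in 2).

\emph{Step 3: lower bound.} For each pair of rational numbers $\sigma>0$ and $\beta>H(\sigma)$, fix $f$ and $\lambda>\sigma$ as in Proposition~\ref{prop:existence}. The function $(\I-F_f)^{-1}$ has a pole at $\lambda$. Let $B(s-\lambda)^{-b-1}$, with $B\ne0$ and $b\ge0$, be the leading term of its Laurent expansion. Let $\mathcal D$ be the union, over all these pairs, of the proper subspaces $\R^n\cap\ker B$.

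Fix such a pair and take $\omega_N\in W_N$. Let $\Gamma$ be a small circle around $\lambda$, contained in $D\cap\{\Re s>\sigma\}$, which neither meets nor surrounds any other zero of $\det(\I-F_f)$. Let $v$ correspond to $\phi_N$. By \eqref{eq:recurrence} and \eqref{eq:forcing2},
\begin{equation}\label{eq:residue}
\frac{(i\omega_N)^k}{2\pi i}\oint_\Gamma(s-\lambda)^b\,\widehat v(s+i\omega_N)\,\diff s\longrightarrow Bd\ne0.
\end{equation}
For $t\ge2$, we have $v_t=x_t^N$, and $v$ solves \eqref{sysN} after time $t$. Taking the Laplace transform from time $t$ on, we get the identity of meromorphic functions
\[
\widehat v(s)=\int_0^te^{-su}v(u)\,\diff u+e^{-st}(\I-G_N(s))^{-1}\sum_jA_j\int_0^{-\theta_j}e^{-su}x^N_t(u+\theta_j)\,\diff u.
\]
The first term is entire and does not contribute to \eqref{eq:residue}. On $\Gamma+i\omega_N$, the matrix $(\I-G_N)^{-1}$ is bounded uniformly for large $N$, by \eqref{eq:recurrence}. So the second term is $O(e^{-\sigma t}\|x_t^N\|_\infty)$ there. It follows that, for some $c>0$ and all large $N$,
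\[
\|x_t^N\|_\infty\ge c\,\omega_N^{-k}e^{\sigma t}\ge c\,e^{\sigma t-k\beta N}\qquad\text{for all }t\ge2.
\]
Thus $\liminf\frac1N\log\|x^N_{TN}\|_\infty\ge\sigma T-k\beta$. Since $H$ is nondecreasing and $\Lambda(T)>0$, the supremum of the right-hand side over our pairs $(\sigma,\beta)$ is $\Lambda(T)$.
\end{proof}

\begin{remark}
Any $\phi\in C^3$ becomes an element $\phi_N$ of $\mathcal C_N^2$ after adding the constant $(\I-F(0))^{-1}D_N\phi$, which is bounded in $N$. Statement 2) then applies with $k=2$ and $d=\int\diff\mu\,\phi'-\phi'(0)$, provided that $d\notin\mathcal D$. This is the meaning of ``generic'' in the introduction. For $n=1$, the condition is simply $d\ne0$.
\end{remark}

\subsection{Filters and clocks}

Let $Q=Q_N$ be a positive integer and write $[\theta]=\lfloor Q\theta\rfloor/Q$. We consider the filtered and the digital versions of \eqref{sysN},
\begin{align}
Q^{-1}\dot x(t)+x(t)&=\sum_jA_jx(t+\theta_j),\label{sys:filter}\\
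x(t)&=\sum_jA_jx(t+[\theta_j]).\label{sys:clock}
\end{align}
The first equation is of retarded type and the second has commensurate delays. Each of them is therefore exponentially stable if and only if it has no characteristic root with $\Re s\ge0$ \cite{HaleLunel}.

\begin{theorem}\label{thm:implementation}
Assume \eqref{A} and that $\frac1N\log Q_N\to\gamma\in(0,\infty)$. Almost surely, for all large $N$, both \eqref{sys:filter} and \eqref{sys:clock} are exponentially stable if $\gamma<H(0)$, and both have exponentially growing solutions if $\gamma>H(0)$.
\end{theorem}

\begin{proof}
The characteristic functions are $\det((1+s/Q)\I-G_N(s))$ and $\det(\I-\widetilde G_N(s))$, where $\widetilde G_N(s)=\sum_jA_je^{s[\theta_j]}$.

If $\gamma>H(0)$, apply Proposition~\ref{prop:existence} with $\sigma=0$ and $\beta<\gamma$, and take $\omega_N\in W_N$. Since $\omega_N/Q\to0$, both characteristic functions, evaluated at $s+i\omega_N$, converge to $\det(\I-F_f(s))$ uniformly on $D$. By Rouch\'e's theorem, they have zeros with positive real part for large $N$.

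Let now $\gamma<\beta<H(0)$. For large $N$, neither function vanishes on $\Re s\ge\bar\sigma$, by \eqref{eq:half}. Both converge locally uniformly to $\det(\I-F)$. For any fixed $R$, it therefore suffices to exclude the roots with $0\le\Re s\le\bar\sigma$ and $|\Im s|\ge R$.

At such a root of \eqref{sys:filter}, $1+s/Q$ is an eigenvalue of $G_N(s)$. Hence $\rho(G_N(s))\ge1$ and $|s|=O(Q)$. By Proposition~\ref{prop:strip}, for $R$ large, such a root exists with probability $O(Qe^{-\beta N})$, which is summable.

For \eqref{sys:clock}, periodicity allows us to assume that $|\Im s|\le\pi Q$. As in the proof of Proposition~\ref{prop:strip}, it suffices to show that $\widetilde G_N$ is within $\eta$ of $K_{0,\beta}$ at the $O(Q)$ points $\sigma+i\omega$ of a grid of fixed mesh with $0\le\sigma\le\bar\sigma$ and $R\le|\omega|\le\pi Q$. The proof of Lemma~\ref{lem:deviation} applies with the phases $\omega[\theta]$ in place of $\omega\theta$, except for the estimate of \eqref{eq:harmonics}. Summing a geometric series, we now have
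\begin{equation}\label{eq:alias}
\left|\int_Be^{im\omega[\theta]}\,\diff\theta\right|\le\frac2Q+\frac{\pi}{\dist(m\omega,2\pi Q\Z)}.
\end{equation}
So, for $m_0$ and $R$ large, the probability of failure is at most $e^{-\beta N}$ at each grid point such that $\dist(m\omega,2\pi Q\Z)\ge R$ for $1\le m\le m_0$.

The number of remaining grid points is bounded independently of $N$. At these points we still have $\dist(\omega,2\pi Q\Z)=|\omega|\ge R$. The left-hand side of \eqref{eq:average}, with the rounded phases, has expectation $\Re\int y(\theta)e^{i\omega[\theta]}p_N(\theta)\,\diff\theta$. Approximating $p$ by a step function and using \eqref{eq:alias} with $m=1$, we see that this is at most $\delta$ when $R$ and $N$ are large. The right-hand side of \eqref{eq:average} is at least $2\delta$, and the summands are independent and uniformly bounded. By Hoeffding's inequality, the probability of failure at these points is exponentially small too. The Borel--Cantelli lemma concludes the proof.
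\end{proof}

\section{Illustration}
\label{sec:example}

The example of \cite[Section~4.3]{NCM} which is not strongly stable is
\begin{equation}\label{sys:example}
x(t)=-2\int_{-1}^0x(t+\theta)\,\diff\theta.
\end{equation}
Here $F(s)=-2(1-e^{-s})/s$, and $0$ is not a characteristic root. The roots satisfy $s+2=2e^{-s}$, which is impossible for $s\ne0$ with $\Re s\ge0$, and only finitely many of them lie in any right half-plane. Since the kernel is integrable, \eqref{sys:example} is exponentially stable (see \cite[Section~4.2]{NCM}). Its total variation is $V=2$.

Take $N$ equal cells. If the nodes are the midpoints of the cells, then $e^{2\pi iN\theta_j}=-1$ for all $j$, so $G_N(s+2\pi iN)\to2(1-e^{-s})/s$. The latter function equals $1$ at $s\approx1.59$. By Rouch\'e's theorem, the midpoint rule is unstable for large $N$ at a frequency close to $2\pi N$.

If each node is instead drawn at random in its cell, Theorem~\ref{thm:melvin} gives, almost surely,
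\[
\Omega_N=e^{NJ(1/2)+o(N)},\qquad J(1/2)\approx0.268,
\]
and this exponent is the largest possible among the rules considered in that theorem. Moving each node by at most half a cell thus pushes the instability from a linear to an exponential frequency. Since $J(1/2)/\log2\approx0.387$, Theorem~\ref{thm:implementation} shows that, for large $N$, the random equation is exponentially stable if its delays are stored with $\lfloor0.38N\rfloor$ binary digits, and unstable if they are stored with $\lfloor0.39N\rfloor$ binary digits.

\section{Conclusions}
\label{sec:conclusion}

The Hale--Silkowski condition asks whether some choice of phases destabilizes a delay-difference equation. We have shown that, under assumption \eqref{A} and for random perturbations with $N$ cells, the least entropy of such a choice determines the lowest unstable frequency, the number of unstable roots, the time during which smooth solutions decay, and the bandwidth or clock rate that an implementation can afford. For scalar integrable kernels, the total variation $V$ remains the decisive quantity when Melvin Criterion fails, through the optimal exponent $J(1/V)$. Our results do not determine the subexponential factors, which matter for moderate $N$, and they leave open the critical cases $\HS(\mu_s)=1$ and $\gamma=H(0)$. The limit law of the rescaled frequency $\Omega_N$ and the effect of correlated errors are natural further questions.

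\end{document}
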